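# ON THE DYNAMICS OF THE SSOR METHOD FOR UNSOLVABLE CONVEX LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which dynamics the projected SSOR method can have on a convex linear complementarity problem without solutions. We prove that, for every relaxation parameter in (0,2), every continuous piecewise affine map of a cube into itself is iterated exactly, once per sweep, by SSOR started at zero on a suitable such problem. Hence the residuals can be chaotic, the normalized iterates need not converge, and it is undecidable whether a given variable ever becomes positive. We also prove that the increments of the iterates can be asymptotically periodic with any least period except two.

## 1. Introduction

Consider the linear complementarity problem (*LCP*)

$$z\ge 0,\qquad Mz+b\ge 0,\qquad z^t(Mz+b)=0, \tag{1}$$

in the convex case, in which the $n\times n$ matrix $M$ is symmetric and positive semidefinite and has positive diagonal. De Pierro and Iusem [6] showed that SOR converges under any almost cyclic control whenever (1) is solvable; see also Luo and Tseng [12]. Their class of controls includes SSOR, which visits the indices in the order $1,\dots,n,n,\dots,1$. They also recall from [8] that the dual form of their parallel method converges even when (1) has no solution. We ask what SSOR can do in that case.

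Known results suggest that the iterates should escape along a ray,

$$z^k=k\bar z+\hat z+o(1),\qquad M\bar z=0, \tag{2}$$

so that the residuals $Mz^k+b$ converge. This is the behaviour of the classical iterations on inconsistent semidefinite linear systems [4]. In the work closest to our question, Dax [5] proved it for cyclic relaxation on inconsistent inequalities under additional conditions, and conjectured it in general. Related results hold for Dykstra's algorithm with two sets [1] and for the primal–dual hybrid gradient method on quadratic programs [9]. The weaker property that $z^k/k$ converges holds for all nonexpansive iterations in Hilbert space [16] and for randomized coordinate updates of averaged maps [15]. Projection methods for inconsistent problems are surveyed in [3].

For SSOR the answer is quite different. Fix any relaxation parameter $\omega\in(0,2)$ and any continuous piecewise affine map $F$ of a cube into itself. We construct a matrix $M$, an affine family $b(x)$ for which (1) is unsolvable, and a linear map $\Pi$, such that the SSOR iterates from $z^0=0$ satisfy

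$$\Pi z^k=F^k(x),\qquad k\ge1$$

(Theorem 3.1). It follows that even $z^k/k$ may fail to converge. The symmetry of the sweep does impose a restriction: the increments $z^{k+1}-z^k$ can approach a cycle of length $m$ if and only if $m\neq2$ (Theorem 4.1).

These are statements in exact arithmetic, and the matrices of the general construction are very large. We therefore also give a $7\times7$ integer example, with $\omega=1$, in which (2) fails for an open set of starting points. Our results concern the symmetric order only, and do not decide the conjecture of [5] for the order $1,\dots,n,1,\dots,n$.

Chaos caused by large steps is known for affine scaling [2] and for gradient descent on periodically varying problems [7]. Here $\omega$ may be arbitrarily small, and no step increases the fixed convex function $\frac12z^tMz+b^tz$. We borrow two ideas. One is the logarithmic growth of the triangular part of the Hilbert matrix [11]; the growth of triangular truncation was used by Oswald [13] to study the rate of SOR. The other is the coding of Turing machines by piecewise affine maps [10].

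Section 2 contains the example and two auxiliary iterations. The simulation is proved in Section 3, and its consequences in Section 4.

## 2. The Algorithm and Two Auxiliary Iterations

We write $(\cdot)_+$ for the componentwise positive part, $\mathbf 1$ for a vector of ones, $e^i$ for the $i$-th canonical vector and $\|\cdot\|$ for the 2–norm. Throughout, $\omega\in(0,2)$ is fixed and

$$\theta=1-\omega,\qquad \kappa=1-\theta^2=\omega(1+\theta).$$

**The SSOR Algorithm.** A *step* at the index $i$ is the replacement

$$z_i\leftarrow\Big(z_i-\omega\,\frac{(Mz+b)_i}{m_{ii}}\Big)_+ . \tag{3}$$

A *sweep* consists of a forward half-sweep, with steps at $1,\dots,n$, followed by a backward half-sweep, with steps at $n,\dots,1$. Given $z^0\ge0$, we denote by $z^k$ the vector obtained after $k$ sweeps.

If $M=AA^t$, the vectors $-A^tz^k$ are the iterates of Hildreth's method, with the same control, for the dual problem [6]. They converge if and only if the residuals do.

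**Example 2.1.** Take $\omega=1$ and

$$M=\begin{pmatrix}
1&-1&-1&-1&0&0&-1\\
-1&30&10&-10&-3&-10&1\\
-1&10&10&10&-3&0&1\\
-1&-10&10&30&-3&10&1\\
0&-3&-3&-3&1&0&0\\
0&-10&0&10&0&5&0\\
-1&1&1&1&0&0&1
\end{pmatrix},\qquad
b=\begin{pmatrix}0\\-17\\-17\\-37\\8\\-5\\-43\end{pmatrix}.$$

This $M$ is the Gram matrix of $(0,0,-1)$, $(3,-2\sqrt5,1)$, $(3,0,1)$, $(3,2\sqrt5,1)$, $(-1,0,0)$, $(0,\sqrt5,0)$, $(0,0,1)$. The first and last residuals add up to $-43$, so (1) has no solution.

Start a sweep at $(s,0,0,0,1+\xi,1+\eta,s)$, with $s\geq0$ and $\xi,\eta$ small. The forward half-sweep gives $z_1=s$,

$$z_2=1+\frac{\xi}{10}+\frac\eta3,\qquad z_3=1+\frac\xi5-\frac\eta3,\qquad z_4=1+\frac\xi{15}-\frac\eta9,$$

and then $z_5=1+\xi'$, $z_6=1+\eta'$, $z_7=s+43-z_2-z_3-z_4$, where

$$\begin{pmatrix}\xi'\\ \eta'\end{pmatrix}=\begin{pmatrix}11/10&-1/3\\1/15&8/9\end{pmatrix}\begin{pmatrix}\xi\\ \eta\end{pmatrix}. \tag{4}$$

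The backward half-sweep leaves $z_7,z_6,z_5$ unchanged. At the indices $4,3,2$ it meets residuals close to $40$ and resets these variables to zero. Finally it sets $z_1=z_7$, so the form of the vector is reproduced.

The matrix in (4) has determinant $1$ and trace $179/90$. Its eigenvalues lie on the unit circle, and they are not roots of unity because $179/90$ is not an algebraic integer. For small $(\xi,\eta)\ne0$ the residuals are therefore dense in an ellipse.

By continuity, any $z^0\ge0$ near $(0,0,0,0,1,1,0)$ reaches the above form in one sweep. The resulting $(\xi,\eta)$ is a nonconstant affine function of $z^0$, so the conclusion holds for an open set of starting points.

The general construction passes through the following two iterations.

**The Masked Iteration.** The data are a symmetric positive definite matrix $H$, a vector $h$, and a partition of the indices into sets $V$ and $U$. We start from $y=0$ and visit the indices as in SSOR.

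- In a forward half-sweep, perform the step (3) for $(H,h)$ at each $i\in V$, and set $y_i=0$ on visiting $i\in U$.
- In a backward half-sweep, perform the step at each $i\in U$, and set $y_i=0$ on visiting $i\in V$.

**Definition 2.1.** A *network* is an iteration

$$v^k=(Lv^k+Wu^k+c)_+,\qquad u^{k+1}=(L'u^{k+1}+W^tv^k+c')_+, \tag{5}$$

where $W$ is an arbitrary rectangular matrix, $L$ and $L'$ are strictly lower triangular, and

$$\omega I-L-L^t\quad\text{and}\quad \omega I-L'-L'^{\,t}\quad\text{are positive definite.} \tag{6}$$

By triangularity, each equation in (5) has a unique solution, computed one component at a time.

## 3. Simulation Results

Let $X=[0,1]^d$, and let $F:X\to X$ be continuous and piecewise affine, with finitely many polyhedral pieces. Each component of such a map is a maximum of finitely many minima of finitely many affine functions [14]. We call $F$ *rational* if these functions can be taken with rational coefficients.

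We will simulate $F$ by a network, a network by a masked iteration, and a masked iteration by SSOR. We begin with a network that serves as a clock.

**Proposition 3.1.** For each $m\ge3$ there are an integer $\ell$, a $4\ell\times2$ matrix $Y$ with $Y^t\mathbf 1=0$ and $Y^tY=2\ell I$, and matrices $L,L',W$ as in Definition 2.1, with the following property. For every $\Lambda>0$ and suitable $c,c'$, the network (5) has the orbit

$$u^k=v^k=\zeta^k:=\Lambda(\mathbf 1+YR^ke^1),$$

where $R$ is the rotation of the plane through $-2\pi/m$.

**Proof.** Let the rows of $Y$ be $(1,0)$, $(0,1)$, $(-1,0)$, $(0,-1)$, in this order, each repeated $\ell$ consecutive times. Let $S$ be the strictly lower triangular matrix with all entries below the diagonal equal to one. Put

$$\beta=\frac{2\tan(\pi/m)}{\ell+\tan(\pi/m)},\qquad L=L'=-\beta S,\qquad B=I+\beta S,$$

with $\ell$ so large that $\beta<\omega$. Then $\omega I-L-L^t=(\omega-\beta)I+\beta\mathbf 1\mathbf 1^t$, so (6) holds.

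Direct summation gives

$$\Gamma:=Y^tBY=\ell\begin{pmatrix}2-\beta&-\beta\ell\\ \beta\ell&2-\beta\end{pmatrix}.$$

This is a positive multiple of the rotation through $\pi/m$, and hence $\Gamma^{-1}\Gamma^t=R$. The matrix $W=BY(\Gamma^t)^{-1}Y^tB^t$ satisfies $WY=BY$ and $W^tY=BYR$. With $c=\Lambda(B-W)\mathbf 1$ and $c'=\Lambda(B-W^t)\mathbf 1$ we obtain

$$B\zeta^k=W\zeta^k+c,\qquad B\zeta^{k+1}=W^t\zeta^k+c'.$$

Since $\zeta^k\ge0$, these equations imply (5). □

In (5), every coupling from $u$ to $v$ also acts from $v$ to $u$. We suppress the unwanted direction by moving the data around $m$ registers and letting the clock erase those not in use.

**Proposition 3.2.** For each $m\ge3$ there is a network, with $L,L',W$ independent of $x\in X$ and $c,c'$ affine in $x$, whose orbit from $u^0=0$ has the following properties.

(a) It is bounded, uniformly in $x$.

(b) The vector $u$ contains blocks $\xi_0,\dots,\xi_{m-1}\in\mathbb R^d$ such that, for $k\ge1$, $\xi_j^k=F^k(x)$ if $j\equiv k \pmod m$ and $\xi^k_j=0$ otherwise.

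(c) If $F(x)=x$, then $\{(u^k,v^k)\}_{k\ge2}$ has period $m$, and $\{u^k\}_{k\ge2}$ has no smaller period.

**Proof.** Use the max–min representation of $F$, the identity $\max\{a,a'\}=a+(a'-a)_+$ and its analogue for minima, and the fact that $x=x_+$ on $X$. They give

$$F(x)=O\,g(x),\qquad g(x)=(L_0\,g(x)+Gx+c_0)_+\qquad(x\in X), \tag{7}$$

for some matrices $O,G$, a vector $c_0$ and a strictly lower triangular $L_0$. Multiplying the $i$-th component of $g$ by the $i$-th power of a small positive number, and adjusting the coefficients, we may assume $\|L_0\|<\omega/2$.

For the clock of Proposition 3.1 define $\varphi_j(\zeta)=(YR^je^1)^t\zeta-2\ell\Lambda$. The linear part of $\varphi_j$ does not depend on $\Lambda$, and

$$\varphi_j(\zeta^k)=2\ell\Lambda\Big(\cos\frac{2\pi(k-j)}m-1\Big). \tag{8}$$

Append blocks $g_0,\dots,g_{m-1}$ to the vector $v$ of the clock, and blocks $\xi_0,\dots,\xi_{m-1}$ to its vector $u$. With subscripts modulo $m$, impose

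$$\begin{aligned}
g_j^k&=\big(L_0g_j^k+G\xi_j^k+O^t\xi_{j+1}^k+c_0+\varepsilon_1\varphi_j(\zeta^k)\mathbf 1\big)_+,\\
\xi_j^{k+1}&=\big(Og_{j-1}^k+G^tg_j^k+\varepsilon_1\varphi_j(\zeta^{k+1})\mathbf 1\big)_+ .
\end{aligned} \tag{9}$$

In the first line the clock is read from $v^k$, and in the second from $u^{k+1}$. These couplings thus belong to $L$ and $L'$, and they do not act back on the clock. The couplings between the $g$'s and the $\xi$'s in the two lines are transposes of each other. Hence we have a network if $\varepsilon_1>0$ is small enough for (6), a condition that does not involve $\Lambda$.

Suppose that at time $k$ the register $\xi_k$ contains $x'\in X$ and the other registers vanish. By (7)–(9), $g_k^k=g(x')$. If $\Lambda$ is large, (8) forces $g_j^k=0$ for $j\not\equiv k$, one component after another. Then $\xi_{k+1}^{k+1}=F(x')$ and, again for large $\Lambda$, all other registers vanish. As $X$ and $g(X)$ are bounded, one $\Lambda$ serves for all $x'$ and $k$. This gives (a)–(c) for the orbit starting at $\hat u=(\zeta^0,x,0,\dots,0)$.

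To start at zero instead, let $W$ be the matrix of the network just built, and put $\hat\alpha=\hat u/\varepsilon_2\geq 0$. Place a new block $\alpha$ at the beginning of $v$ and a new block $\alpha'$ in $u$, with

$$\alpha^k=(\hat\alpha-\alpha'^{\,k})_+,\qquad \alpha'^{\,k+1}=(2\hat\alpha-\alpha^k)_+ .$$

Add the term $\varepsilon_2W\alpha^k$ inside the positive part that defines the old components of $v^k$. For small $\varepsilon_2>0$ this is again a network.

From $u^0=0$ we get $\alpha^0=\alpha'^{\,1}=\hat\alpha$, and then $\alpha^k=0$ and $\alpha'^{\,k+1}=2\hat\alpha$ for $k\ge1$. The added term equals $W\hat u$ at $k=0$ and vanishes afterwards. So the old components of $v^0,u^1,v^1,\dots$ are those of the orbit starting at $\hat u$. □

The entries of $\zeta^k$ have constant sum. Consequently, for this network and $k\ge1$,

$$\mathbf 1^tv^k+\mathbf 1^tu^{k+1}=C(x)+\psi(F^k(x)),\qquad \psi=\mathbf 1^tg+\mathbf 1^tF, \tag{10}$$

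where $C(x)$ does not depend on $k$.

The matrix $W$ may be far too large to be an off-diagonal block of a positive definite matrix with the diagonal blocks (6). However, a masked iteration sees only a triangular part of the coupling between $V$ and $U$, and this part can be much larger in norm than the whole.

**Proposition 3.3.** For every network there are an integer $N$ and a masked iteration with the following property. If $(u^k,v^k)$ is the orbit from $u^0=0$, then after $k$ sweeps $y$ consists of $N$ copies of $u^k$ on $U$ and zeros on $V$. After the next half-sweep it consists of $N$ copies of $v^k$ on $V$ and zeros on $U$. Moreover $N,H,V,U$ do not depend on $(c,c')$, and $h$ is linear in $(c,c')$.

**Proof.** Let $N=2N'$. For $1\le i,j\le N$ put $E_{ij}=1/(j-i+\frac12)$, except that $E_{ij}=0$ when $i>N'\ge j$. Define

$$r_i=\sum_{j\ge i}E_{ij},\qquad s_j=\sum_{i\le j}E_{ij},\qquad \widetilde E_{ij}=\frac{E_{ij}}{\sqrt{r_is_j}} .$$

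The numbers $1/(l+\frac12)$, $l\in\mathbb Z$, are the Fourier coefficients of $\mathrm i\pi \exp(-\mathrm i\phi/2)$ on $(0,2\pi)$, a function of modulus $\pi$. Hence each of the three nonzero $N'\times N'$ blocks of $E$ has norm at most $\pi$. All $r_i$ and $s_j$ are at least $1$. In addition, $r_i\ge\log N'$ for $i\le N'$, and $s_j\ge\log N'$ for $j>N'$. Therefore

$$\|\widetilde E\|\le 3\pi/\sqrt{\log N'}. \tag{11}$$

Arrange $y$ in blocks $(v_1,u_1,v_2,u_2,\dots,v_N,u_N)$, listing the components of each $u_j$ in reverse order. The blocks $v_i$ form $V$ and the blocks $u_j$ form $U$. Define $H$ and $h$ by the block components of $Hy+h$:

$$\begin{aligned}
\text{at } v_i:&\quad r_i\big[(\omega I-L-L^t)v_i-c\big]-\sum_jE_{ij}Wu_j,\\
\text{at } u_j:&\quad s_j\big[(\omega I-L'-L'^{\,t})u_j-c'\big]-\sum_iE_{ij}W^tv_i .
\end{aligned}$$

The matrix $H$ is symmetric and congruent to

$$\begin{pmatrix}I\otimes(\omega I-L-L^t)&-\widetilde E\otimes W\\-\widetilde E^t\otimes W^t&I\otimes(\omega I-L'-L'^{\,t})\end{pmatrix}.$$

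By (6) and (11), it is positive definite for large $N$.

Suppose a forward half-sweep starts with all $v_i=0$ and all $u_j=u^k$. When it reaches $v_i$, the blocks $u_j$ with $j<i$ have been erased and the others still equal $u^k$. The diagonal entries of $H$ in this block are $\omega r_i$, and each variable is zero before its step. So (3) gives

$$v_i=\Big(Lv_i+\frac1{r_i}\sum_{j\ge i}E_{ij}Wu^k+c\Big)_+,$$

that is, $v_i=v^k$. When the backward half-sweep reaches $u_j$, exactly the blocks $v_i$ with $i\le j$ have not yet been erased. The same computation gives $u_j=u^{k+1}$. □

It remains to make SSOR erase the variables by itself. This is where unsolvability is used. We number the half-sweeps $j=0,1,2,\dots$, and denote by $\mu_j$ the sum of the entries of the masked iterate after half-sweep $j$.

**Proposition 3.4.** Consider a masked iteration with $h$ affine in $x\in X$, and assume that all vectors it produces are bounded uniformly in $x$. There are a symmetric positive semidefinite $M$, with positive diagonal and kernel spanned by $e^1+e^n$, and an affine map $b(x)$, with the following properties. Write $z=(p,\sigma,y,\tau,q)$, where $p,\sigma,\tau,q$ are scalars, and start SSOR at $z^0=0$.

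(a) Problem (1) has no solution, $\{Mz^k\}$ is bounded, and the $y$–part of $z^k$ is the $k$-th masked iterate.

(b) $z_n^k=C_1k-C_2\sum_{j<2k}\mu_j+O(1)$, with constants $C_1$ and $C_2>0$.

(c) If the masked iteration eventually repeats every $m$ sweeps, then $z^{k+1}-z^k$ converges along each residue class modulo $m$.

(d) For $\lambda>0$ the matrix $M_\lambda=M+\lambda e^n(e^n)^t$ is positive definite. If it replaces $M$, the $y$–part of $z^k$ is still the $k$-th masked iterate for $k\le c_\omega/\lambda$, where $c_\omega>0$ depends only on $\omega$.

**Proof.** *A scalar recurrence.* Define

$$(\eta,\chi)=\Big(\frac{\theta}{1+\theta^2},\frac12\Big)\ \text{ if }\omega<1,\qquad (\eta,\chi)=\Big(0,\frac{1+\theta^2}2\Big)\ \text{ if }\omega\ge1 .$$

Put $\bar a_{-1}=\chi$, $\bar a_0=\theta\eta$, and $\bar a_{j+1}=\theta^2(1-\bar a_j)$ for $j\ge0$. We claim that the numbers

$$\chi-\bar a_j,\qquad 1-\bar a_j-\bar a_{j-1},\qquad 1-\bar a_j-\chi-\theta(\chi-\bar a_{j-1})\qquad(j\ge0) \tag{12}$$

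are all at least $3\delta$, for some $\delta\in(0,1)$.

If $\omega<1$, then $\bar a_j=\theta^2/(1+\theta^2)<\frac12$ for all $j\ge0$, and the claim follows at once. If $\omega\ge1$, then $0\le\bar a_j\le\theta^2$, so the first number is at least $\kappa/2$. For $j=0$ the other two equal $\kappa/2$. For $j\ge1$, writing $a=\bar a_{j-1}$, they equal

$$\kappa(1-a)\ge\kappa^2\qquad\text{and}\qquad(1+\theta)\big[\omega(1-a)-(\chi-a)\big]\ge(1+\theta)(1-\chi).$$

This proves the claim.

*The problem.* Let $\gamma,\varepsilon,K>0$, and put

$$P=q-p+\eta K,\qquad Q=K-P,\qquad y_V=\sum_{i\in V}y_i,\qquad y_U=\sum_{i\in U}y_i .$$

Define $M$ and $b$ through $w=Mz+b$:

$$\begin{aligned}
w_p&=-P-\gamma(\sigma-\tau)-\varepsilon(y_V-y_U),\\
w_\sigma&=\sigma+\gamma(P-\chi K)+\varepsilon y_V/(\omega\gamma),\\
w_i&=(Hy+h)_i+\varepsilon\big[P-\chi K+\sigma/(\omega\gamma)\big]\qquad(i\in V),\\
w_i&=(Hy+h)_i+\varepsilon\big[Q-\chi K+\tau/(\omega\gamma)\big]\qquad(i\in U),\\
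w_\tau&=\tau+\gamma(Q-\chi K)+\varepsilon y_U/(\omega\gamma),\\
w_q&=-Q+\gamma(\sigma-\tau)+\varepsilon(y_V-y_U).
\end{aligned} \tag{13}$$

Since $w_p+w_q=-K$, problem (1) has no solution. The matrix $M$ is symmetric and, with $s=q-p$,

$$z^tMz=s^2+\sigma^2+\tau^2+2\gamma s(\sigma-\tau)+y^tHy+2\varepsilon y_V\Big(\frac\sigma{\omega\gamma}+s\Big)+2\varepsilon y_U\Big(\frac\tau{\omega\gamma}-s\Big).$$

Choose $\gamma$ with $\gamma^2\le\delta/16$. Next choose $\varepsilon$ so small that this form is positive definite in $(s,\sigma,\tau,y)$. Then $M$ has the stated properties. Finally choose $K$ so large that

$$\varepsilon\mu_j/K\le\delta/4,\qquad \varepsilon K\delta\ge H_{ii}y_i/\omega+|(Hy+h)_i| \tag{14}$$

for all $x,i,j$ and all vectors $y$ occurring in the masked iteration.

*The induction.* We show that, just after the first step of half-sweep $j$, the vector $y$ is the masked iterate at the start of that half-sweep, and

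$$\begin{aligned}
P&=Ka_j,&\sigma&=0,&\tau&=\omega\gamma K(\chi-a_{j-1})&&(j\text{ even}),\\
Q&=Ka_j,&\tau&=0,&\sigma&=\omega\gamma K(\chi-a_{j-1})&&(j\text{ odd}),
\end{aligned} \tag{15}$$

where $a_{-1}=\chi$ and $|a_j-\bar a_j|\le\delta$. In particular, the numbers (12), with $a$ in place of $\bar a$, are at least $\delta$.

The first step from $z^0=0$ gives $p=\omega\eta K$, so (15) holds for $j=0$ with $a_0=\bar a_0$. The formulas (13) are symmetric under $(p,\sigma,V,P)\leftrightarrow(q,\tau,U,Q)$. It is therefore enough to pass from an even $j$ to $j+1$.

At the step on $\sigma$ we have $y_V=0$, so $\sigma$ becomes $\omega\gamma K(\chi-a_j)>0$. The bracket in (13) for $i\in V$ is now zero. The bracket for $i\in U$ equals $K(1-a_j-a_{j-1})\ge K\delta$. By (14), the steps on $y$ are precisely those of the masked forward half-sweep.

At the step on $\tau$ we then have $y_U=0$, so $\tau$ becomes

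$$\omega\gamma K\big(\theta(\chi-a_{j-1})-(1-a_j-\chi)\big)_+=0 .$$

At this moment $-w_q=K(1-a_j-f_j)$, where

$$f_j=\omega\gamma^2(\chi-a_j)+\varepsilon\mu_j/K .$$

Since $0<\chi-a_j\le2$, we have $0\le f_j\le\delta/2$. Since $1-a_j\ge2\delta$, we have $-w_q>0$. The two consecutive steps on $q$ add $\omega$ and $\omega\theta$ times this number. Neither step is truncated, because $\omega>0$ and $\omega+\omega\theta=\kappa>0$. Afterwards $Q=Ka_{j+1}$, with

$$a_{j+1}=\theta^2(1-a_j)+\kappa f_j . \tag{16}$$

Thus $|a_{j+1}-\bar a_{j+1}|\le\theta^2\delta+\kappa\delta=\delta$, and the induction is complete. It also shows that $q-p,\sigma,\tau,y$ stay bounded, which proves (a).

*The remaining statements.* Equation (16) has the form

$$a_{j+1}=\text{const}-\rho\,a_j+\kappa\varepsilon\mu_j/K,\qquad \rho=\theta^2+\kappa\omega\gamma^2\in(0,1). \tag{17}$$

Comparing $Q$ before and after the two steps on $q$, we get

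$$z_n^{k+1}-z_n^k=K(1-a_{2k}-a_{2k+1}). \tag{18}$$

Summing (17) and (18) gives (b), with $C_2=\kappa\varepsilon/(1+\rho)$.

Under the hypothesis of (c), $\mu_j$ eventually has period $2m$. By (17), $a_j$ converges along residue classes modulo $2m$. At the end of sweep $k$, the numbers $q-p,\sigma,\tau$ are fixed affine functions of $a_{2k-1}$ and $\mu_{2k-1}$. Together with (18), this gives (c).

The matrix $M_\lambda$ is positive definite because $e^n$ is not orthogonal to $e^1+e^n$. Using it changes only the steps on $q$, where $f_j$ is replaced by

$$f_j'=f_j+\frac{\lambda}{1+\lambda}\Big(1-a_j-f_j+\frac qK\Big).$$

The induction remains valid as long as $0\le f_j'\le\delta$, and then $q$ grows by at most $2K$ per sweep. During the $k$-th sweep we therefore have $0\le f'_j-f_j\le2\lambda k$. This proves (d) with $c_\omega=\delta/4$. □

**Theorem 3.1.** Let $\omega\in(0,2)$, and let $F:[0,1]^d\to[0,1]^d$ be continuous and piecewise affine. There exist a symmetric positive semidefinite $n\times n$ matrix $M$ of rank $n-1$ with positive diagonal, an affine map $b(x)$, and a linear map $\Pi$ vanishing on $\ker M$, such that the following hold for every $x\in[0,1]^d$.

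(a) Problem (1) with $b=b(x)$ has no solution. The SSOR iterates from $z^0=0$ have bounded residuals and satisfy

$$\Pi z^k=F^k(x)\qquad\text{for all }k\ge1 .$$

(b) If $M$ is replaced by the positive definite matrix $M_\lambda=M+\lambda e^n(e^n)^t$, $\lambda>0$, the same identity holds for $1\le k\le c_\omega/\lambda$.

If $\omega$ and $F$ are rational, then $M$, $b(\cdot)$, $\Pi$ and $c_\omega$ can be taken rational.

**Proof.** Take any $m\ge3$ and apply Propositions 3.2, 3.3 and 3.4 in turn. Every entry occurring in the masked iteration is zero or an entry of some $u^k$ or $v^k$, so the hypothesis of Proposition 3.4 holds. Let $\Pi z=\xi_0+\dots+\xi_{m-1}$, read from the first copy of $u$.

For the last assertion take $m=4$, so that $\tan(\pi/m)=1$. All free constants are subject only to being small or large enough, and can be chosen rational. □

Since $\Pi$ vanishes on $\ker M$, the orbit of $F$ can also be read linearly from $Mz^k$, or from Hildreth's iterates $-A^tz^k$.

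## 4. Asymptotic Behaviour

We apply Theorem 3.1 first to a chaotic map.

**Corollary 4.1.** For every $\omega\in(0,2)$ there are $M$ and $b(x)$, $x\in[0,1]$, as in Theorem 3.1 such that SSOR started at zero has the following properties.

(a) For all $x$ in a dense $G_\delta$ subset of $[0,1]$, the sequence $z^k/k$ has no limit.

(b) As $\lambda\to0$, the matrix $M_\lambda$ has condition number $O(1/\lambda)$. For this matrix and $k=\lfloor c_\omega/\lambda\rfloor$, a perturbation of $b$ of size $O(2^{-k})$ can change a component of $z^k$ by $1$.

**Proof.** Take the tent map $F(x)=2x_+-4(x-\frac12)_+$, with $g(x)=(x_+,(x-\frac12)_+)$ in (7). By (10) and Propositions 3.3 and 3.4(b), $z_n^k/k$ converges only if the averages

$$\psi_k(x)=\frac1k\sum_{i<k}\psi(F^i(x))$$

converge. The fixed points $0$ and $2/3$ satisfy $\psi(0)=0<\psi(2/3)$, and the iterated preimages of each are dense.

Hence, for every $k_0$, the set of $x$ with $\psi_k(x)<\frac13\psi(2/3)$ for some $k\ge k_0$ is open and dense. So is the set of $x$ with $\psi_k(x)>\frac23\psi(2/3)$ for some $k\ge k_0$. Baire's theorem gives (a).

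For (b), note that $M_\lambda-\lambda M_1$ is positive semidefinite for $\lambda\le1$, and that $F^k(0)=0$ while $F^k(2^{-k})=1$. □

**Corollary 4.2.** For every rational $\omega\in(0,2)$ there are a fixed rational matrix $M$ as in Theorem 3.1 and an index $i$ such that, for SSOR started at zero:

(a) no algorithm decides, given a rational $b$ for which (1) is unsolvable, whether $z_i^k>0$ for some $k$;

(b) given rational $b$ and $\lambda>0$, and an integer $k$ in binary, it is EXPTIME-complete to decide whether $z_i^k>0$ for the strictly convex problem with data $(M_\lambda,b)$.

**Proof.** We use the standard coding; compare [10]. Fix a universal one-tape Turing machine with polynomial time overhead, symbols $0,1$ and blank $0$. Code a configuration by a point of $[0,1]^4$. The first coordinate is a rational label of the state. The next two code the half-tapes, a word $s_1s_2\dots$ being represented by $\sum_j 2s_j3^{-j}$. The fourth is a flag, initially $0$. A halting configuration stays unchanged except that its flag becomes $1$.

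The state and the two leading symbols determine one of finitely many disjoint closed boxes $X_j$. On $X_j$, one move is a rational affine map $A_j$. Define each component of $F$ as the truncation to $[0,1]$ of

$$\min_j\big\{(A_jx)_l+C\operatorname{dist}_\infty(x,X_j)\big\},\qquad l=1,\dots,4.$$

For a large integer $C$, this rational piecewise affine map equals $A_j$ on $X_j$. Apply Theorem 3.1 with $m=4$, and let $z_i$ be the flag in one copy of $\xi_0$. For $k\geq1$ divisible by $4$, $z_i^k$ is the flag of $F^k(x)$, and for other $k$ it is zero. Thus (a) follows from the undecidability of the halting problem.

An instance of a language in EXPTIME can be converted in polynomial time into an initial configuration and a binary integer $k$ divisible by $4$. This can be done so that the machine halts in fewer than $k$ moves for a positive instance, and never halts otherwise. Taking $\lambda=c_\omega/k$ in Theorem 3.1(b) proves hardness. Conversely, the bit length of $z^k$ is at most $k$ times a polynomial in the input size, so $z^k$ can be computed exactly in exponential time. □

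Theorem 3.1 describes a linear image of the iterates. The iterates as a whole obey a restriction, which explains why the clock needed at least three phases.

**Proposition 4.1.** Consider SSOR for any convex problem (1), any $\omega\in(0,2)$ and any $z^0\ge0$. If $z^{k+2}-z^k$ converges, then so does $z^{k+1}-z^k$.

**Proof.** Let $z^{k+2}-z^k\to2\bar z$, so that $z^k/k\to\bar z\ge0$. No step increases $\frac12z^tMz+b^tz$. Dividing its value at $z^k$ by $k^2$ gives $\bar z^tM\bar z\le0$, and hence $M\bar z=0$.

Let $D$ be the diagonal of $M$. Let $B$ be $D/\omega$ plus the strictly lower triangular part of $M$, and put $C=M-B$. Since $B+B^t=(2/\omega-1)D+M$, there is $\beta>0$ with $r^tBr\ge\beta\|r\|^2$ for all $r$.

Denote by $z^{k+1/2}$ the result of the forward half-sweep from $z^k$. By (3),

$$\begin{aligned}
0\le z^{k+1/2}&\ \perp\ Bz^{k+1/2}+Cz^k+b\ge0,\\
0\le z^{k+1}&\ \perp\ B^tz^{k+1}+C^tz^{k+1/2}+b\ge0 .
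\end{aligned} \tag{19}$$

The solution of an LCP with the positive definite matrix $B$ is a continuous, positively homogeneous function of its constant term. As $B\bar z+C\bar z=0$, it follows that $z^{k+1/2}/k\to\bar z$. For large $k$, both $z^{k+1/2}$ and $z^{k+1}$ are therefore positive on the support of $\bar z$. So $\bar z$ is orthogonal to both right hand sides in (19).

Put $\Delta_k=z^{k+1}-z^k-\bar z$ and $\Delta_k'=z^{k+3/2}-z^{k+1/2}-\bar z$. Subtract the relations (19) at $k$ from those at $k+1$. Complementarity, the orthogonality just proved and $M\bar z=0$ give, for large $k$,

$$(\Delta'_k)^t(B\Delta'_k+C\Delta_k)\le0,\qquad \Delta_{k+1}^t(B^t\Delta_{k+1}+C^t\Delta'_k)\le0 .$$

Adding these inequalities, we obtain

$$\beta\big(\|\Delta'_k\|^2+\|\Delta_{k+1}\|^2\big)\le\|C\|\,\|\Delta'_k\|\,\|\Delta_k+\Delta_{k+1}\| .$$

Consequently $\|\Delta_{k+1}\|\le\|C\|\,\|\Delta_k+\Delta_{k+1}\|/(2\beta)\to0$. □

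**Definition 4.1.** A sequence has *asymptotic period* $m$ if it is the sum of a sequence of least period $m$ and a sequence tending to zero.

**Theorem 4.1.** Let $\omega\in(0,2)$, and let $m$ be a positive integer. There exist a convex problem (1) and a starting point for which the SSOR increments $z^{k+1}-z^k$ have asymptotic period $m$ if and only if $m\ne2$. For $m\ge3$ one can take $z^0=0$ and an unsolvable problem whose matrix has rank $n-1$.

**Proof.** Proposition 4.1 excludes $m=2$. Starting at a solution of a solvable problem gives $m=1$.

For $m\ge3$, apply Propositions 3.2–3.4 with $F$ the identity. By Proposition 3.4(c), the increments have an asymptotic period $m'$ dividing $m$. They contain $u^{k+1}-u^k$ as a block, and this block is exactly periodic for $k\geq2$, so it has period $m'$. Then $u^{k+m'}-u^k$ is constant for $k\ge2$, and it is zero because $\{u^k\}$ is bounded. Proposition 3.2(c) now gives $m'=m$. □

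## References

[1] H. H. BAUSCHKE and J. M. BORWEIN, Dykstra's alternating projection algorithm for two sets, J. Approx. Theory, 79: 418-443, (1994).

[2] H. BRUIN, R. FOKKINK, G. GU and K. ROOS, On the chaotic behavior of the primal–dual affine–scaling algorithm for linear optimization, arXiv:1409.6108, (2014).

[3] Y. CENSOR and M. ZAKNOON, Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review, arXiv:1802.07529, (2018).

[4] A. DAX, The convergence of linear stationary iterative processes for solving singular unstructured systems of linear equations, SIAM Review, 32: 611-635, (1990).

[5] A. DAX, An open question on cyclic relaxation, BIT, 43: 929-943, (2003).

[6] A. R. DE PIERRO and A. N. IUSEM, On the convergence of SOR and JOR type methods for convex linear complementarity problems, Relatório Técnico 08/90, IMECC–UNICAMP, (1990).

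[7] H. HADIJI, S. SACHS and C. GUZMÁN, Tracking solutions of time-varying variational inequalities, arXiv:2406.14059, (2024).

[8] A. N. IUSEM and A. R. DE PIERRO, A simultaneous iterative method for computing projections on polyhedra, SIAM J. Control Optim., 25: 231-243, (1987).

[9] T. JIANG, W. M. MOURSI and S. A. VAVASIS, Range of the displacement operator of PDHG with applications to quadratic and conic programming, arXiv:2309.15009, (2023).

[10] P. KOIRAN, M. COSNARD and M. GARZON, Computability with low-dimensional dynamical systems, Theoret. Comput. Sci., 132: 113-128, (1994).

[11] S. KWAPIEŃ and A. PEŁCZYŃSKI, The main triangle projection in matrix spaces and its applications, Studia Math., 34: 43-68, (1970).

[12] Z.-Q. LUO and P. TSENG, On the convergence of a matrix splitting algorithm for the symmetric monotone linear complementarity problem, SIAM J. Control Optim., 29: 1037-1060, (1991).

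[13] P. OSWALD, On the convergence rate of SOR: a worst case estimate, Computing, 52: 245-255, (1994).

[14] S. OVCHINNIKOV, Max–min representation of piecewise linear functions, Beiträge Algebra Geom., 43: 297-302, (2002).

[15] J. PAENG, J. PARK and E. K. RYU, Coordinate-update algorithms can efficiently detect infeasible optimization problems, arXiv:2305.12211, (2023).

[16] A. PAZY, Asymptotic behavior of contractions in Hilbert space, Israel J. Math., 9: 235-240, (1971).
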